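# A direct-sum theorem for stable coordinate-free algorithms in strongly convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimizer of a strongly convex function depends Lipschitz continuously on a linear data term, whether or not the gradient is Lipschitz. We study what it costs for an algorithm to depend stably on the data. Let the data range over a $k$-dimensional subspace of an infinite-dimensional Hilbert space. Let the objective be $\mu$-strongly convex, with a gradient that is $L$-Lipschitz up to an additive error $\varepsilon$, and let $\kappa=L/\mu\ge10^4$. We consider deterministic coordinate-free first-order methods that locate solutions in the unit ball to accuracy $\delta\le1/100$. For every $\varepsilon>0$, such a method needs $\Omega(k\sqrt\kappa\log(1/\delta))$ oracle calls if its output has any modulus of continuity in the data that is uniform over the objectives. This is $k$ times the cost of one accelerated solve. For $\varepsilon\le\mu\delta/10$, an interpolated inertial forward-backward algorithm attains this order with a Lipschitz output. For $\varepsilon=0$, fixed $\delta$, and a prescribed Lipschitz constant between $3\sqrt\kappa/\mu$ and $\kappa^{O(1)}/\mu$, the complexity is $\min\{k\sqrt\kappa,\kappa\}$ up to a factor $O(\log^3\kappa)$.

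**Keywords:** forward-backward algorithm; inertial extrapolation; stability; oracle complexity; waist theorem

**Mathematics Subject Classification:** 65K05, 68Q17, 90C25, 90C31

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We study the problem

$$\min_{u\in\mathcal H}\{f(u)+g(u)-\langle b,u\rangle\},\tag{1.1}$$

where $f$ is differentiable and $\mu$-strongly convex, and $g$ is proper, convex and lower semicontinuous. The vector $b$ represents data, such as observed pixels or labels, and ranges over a subspace $E$ of dimension $k$. The solution $x^*(f,b)$ is $1/\mu$-Lipschitz in $b$.

The basic tool for (1.1) is the forward-backward (FB) step

$$T_\beta u=\operatorname{prox}_{\beta g}\big(u-\beta(\nabla f(u)-b)\big).$$

Bello Cruz and Nghia [6] chose $\beta$ by a linesearch in order to dispense with a Lipschitz gradient. Kesornprom, Inkrong, Witthayarat and Cholamjiak [14] combined a two-step linesearch with double inertia:

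$$u_{n+1}=T_{\beta_n}^2\big(u_n+\theta_n(u_n-u_{n-1})+\alpha_n(u_{n-1}-u_{n-2})\big).\tag{1.2}$$

They proved weak convergence for summable nonnegative inertia, step sizes bounded away from zero, and a gradient that is bounded and uniformly continuous on bounded sets. On a convex set, uniform continuity gives for each $\varepsilon>0$ a constant $L$ with

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+\varepsilon.\tag{1.3}$$

These algorithms are applied to measured data, but their convergence theorems do not compare the outputs for two nearby values of $b$.

Such comparisons are known for particular methods. Gradient descent is stable when the gradient is Lipschitz [12], and much less so for nonsmooth objectives [4]. Nesterov's method is stable on quadratics [8], but can be exponentially unstable on smooth convex functions [2, 19]. Attia and Koren [2] asked whether another accelerated method is polynomially stable. They later obtained one, up to logarithms, for perturbations of a size fixed in advance by the sample size [3]. Errors of a prescribed size are also the subject of [1].

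We ask what it costs to be stable at all scales, as $x^*$ is. Our lower bounds concern deterministic *coordinate-free* methods (Definition 2.1) in infinite dimension. These methods may use any inertia, linesearch or restart rule expressed through function values and inner products. Let $\kappa=L/\mu\ge10^4$, and require accuracy $\delta\le1/100$ for solutions in the unit ball. We prove the following.

- If (1.3) is assumed with any $\varepsilon>0$, however small, then a modulus of continuity in $b$ that is uniform in $f$ requires $k\sqrt\kappa\log(1/\delta)/3000$ oracle calls (Theorem 3.3). The method returns one solution but pays the order of $k$ solves.
- For $\varepsilon\le\mu\delta/10$, an interpolated inertial FB algorithm attains this order and is $3k/\mu$-Lipschitz in $b$ (Theorem 3.2).
- For $\varepsilon=0$, an output that is $\rho/\mu$-Lipschitz, $\rho\ge1$, requires at least a constant times $\min\{k\sqrt\kappa/\log^2\kappa,\ \kappa\}/\log(\rho\kappa)$ calls (Theorem 3.4). Up to logarithms, polynomially stable methods therefore improve on the plain FB iteration exactly when $k$ is below $\sqrt\kappa$.

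To our knowledge, these are the first oracle lower bounds for stable convex minimization that identify the role of the dimension of the data. Interpolating solutions over simplices is a known device in multiparametric programming [7], and a related topological obstruction governs list sizes in replicable learning [10]. Here the main difficulty is to show that the $k$ solves cannot share most of their work.

Section 2 gives the definitions and lemmas. Section 3 contains the algorithm and the three theorems. Section 4 draws consequences, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\mathcal H$ is separable and infinite-dimensional, $\dim E=k\ge1$, and

$$\kappa=L/\mu\ge10^4,\qquad 0<\delta\le1/100.$$

The letters $c,C$ denote positive absolute constants. For $\varepsilon\ge0$, let $\mathcal F_\varepsilon$ be the set of $\mu$-strongly convex functions on $\mathcal H$ with a uniformly continuous gradient satisfying (1.3). We call $b\in E$ *admissible* for $f$ if $\|x^*(f,b)\|\le1$. In all lower bounds, $g=0$.

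**Definition 2.1.** A *coordinate-free method with budget $N$* receives $b\in E$ and generates points

$$x_i=e_i+\sum_{j<i}c_{ij}v_j,\qquad e_i\in E,\quad v_j=\nabla f(x_j).$$

It queries $f$ and $\nabla f$ at $x_1,\dots,x_n$, where $n\le N$, and returns $A(f,b)=x_{n+1}$. The coefficients $e_i,c_{ij}$ and the decision to stop are arbitrary functions of $b$ and of

$$f(x_j),\qquad P_Ev_j,\qquad\langle v_j,v_l\rangle\qquad(j,l<i).$$

These functions need no regularity and may depend on $\mu,L,\varepsilon,\delta$. We say that the method is

1. *$\delta$-accurate* on $\mathcal F_\varepsilon$ if $\|A(f,b)-x^*(f,b)\|\le\delta$;
2. *equicontinuous* on $\mathcal F_\varepsilon$ if $\|A(f,b)-A(f,b')\|\le\omega(\|b-b'\|)$ for one function $\omega$ with $\omega(t)\to0$ as $t\to0$;
3. *$\rho$-stable* on $\mathcal F_\varepsilon$ if one can take $\omega(t)=\rho t/\mu$.

Each inequality is required for all $f\in\mathcal F_\varepsilon$ and all admissible $b,b'$.

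The rules of such a method make sense in every Hilbert space containing $E$, and they commute with linear isometries that fix $E$ pointwise. We assume that no point is queried twice, since the method can recognize a repetition and reuse the answer.

**Fact 2.2** ([18], Theorem 4). *Let $L=1$ and*

$$Q(u,v)=\frac\mu2\|u\|^2+\frac{\|v-\mu u\|^2}{2(1-\mu)}.$$

*Finitely many triples $(x_i,v_i,f_i)$ are points, gradients and values of some $f\in\mathcal F_0$ if and only if all the slacks*

$$f_i-f_j-\langle v_j,x_i-x_j\rangle-Q(x_i-x_j,v_i-v_j)$$

*are nonnegative.*

The cited result is finite-dimensional. It extends to $\mathcal H$ by adding $\frac\mu2\|\cdot\|^2$ on an orthogonal complement.

**Fact 2.3** (Gromov's waist theorem [11, 16]). *Let $1\le q<k-1$ and let $F:S^{k-1}\to\mathbb R^q$ be continuous. Some fiber of $F$ has, for every $t>0$, a geodesic $t$-neighborhood whose measure is at least that of the $t$-neighborhood of an equatorial sphere $S^{k-1-q}$.*

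**Lemma 2.4.** *Let $F:S^{k-1}\to\mathbb R^q$ be continuous, $q\ge1$. If each fiber lies within distance $1/2$ of a linear subspace of dimension at most $p$, then $p+q\ge k/4$.*

*Proof.* We may assume $q<k/4$. By Markov's inequality, the set $\{b:\|P_Wb\|\ge1/2\}$ has normalized measure at most $4\dim W/k$. Hence the $\pi/6$-neighborhood of the equatorial sphere has measure at least $1-4q/k$. The $\pi/6$-neighborhood of a fiber makes an angle at most $\pi/3$ with its subspace, so it has measure at most $4p/k$. Apply Fact 2.3. □

Put $I=[2/\kappa,1/2]$ and $\alpha(z)=(z-2/\kappa)/(1/2-2/\kappa)$. The Green function $\gamma$ of the complement of $I$, with pole at infinity, satisfies

$$\cosh\gamma(z)=|\alpha(z)|+|1-\alpha(z)|\le1+5(|z|+2/\kappa).\tag{2.1}$$

In particular $\gamma(0)\le5/\sqrt\kappa$, so

$$D:=\frac{\log(1/\delta)}{\gamma(0)}\ge\frac{\sqrt\kappa\log(1/\delta)}5\ge64.$$

Let $\varpi_0$ be the harmonic measure on $I$ seen from $0$.

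A *Krylov space of order at most $n$* is a space $V=E+\lambda X$ of $E$-valued polynomials in $\lambda$, where $X\subset V$ and $\dim X\le n$. Then $E+\lambda V$ contains $V$ and has order at most $n+k$. The next lemma rests on the classical bound of minors by the McMillan degree [13].

**Lemma 2.5.** *Give such a space $V$ an inner product. Let $\sigma_1(z)\ge\dots\ge\sigma_k(z)$ be the singular values of the map $u\mapsto u(z)$ on its complexification.*

*(i) If $\max_I\|u(\lambda)\|\le B\|u\|$ on $V$, then $\sigma_p(z)\le Be^{n\gamma(z)/p}$.*

*(ii) If the inner product is that of $L^2(\varpi_0;E)$, then $\sigma_p(0)\le e^{n\gamma(0)/p}$.*

*Proof.* Let $u_1,\dots,u_p$ and $a_1,\dots,a_p$ be the leading right and left singular vectors, and put $\Pi(\lambda)=\det[a_i^*u_l(\lambda)]$. Then $|\Pi(z)|\ge\sigma_p(z)^p$.

The map $Su=(u-u(0))/\lambda$ is nilpotent on $V$ and has rank at most $n$. Moreover, $u(\lambda)$ is the constant term of $(\mathrm{Id}-\lambda S)^{-1}u$. Since $\det(\mathrm{Id}-\lambda S)=1$, Schur's formula gives

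$$\Pi(\lambda)=\pm\det\begin{pmatrix}\mathrm{Id}-\lambda S&U\\ Y&0\end{pmatrix}$$

with constant matrices $U,Y$. Thus $\deg\Pi\le n$. Also $|\Pi(\lambda)|\le\prod_l\|u_l(\lambda)\|$ by Hadamard's inequality.

The function $\log|\Pi|-n\gamma$ is subharmonic off $I$, including at infinity. The maximum principle gives (i). For (ii), Jensen's inequality gives

$$\log|\Pi(0)|-n\gamma(0)\le\sum_l\int\log\|u_l(\lambda)\|\,d\varpi_0\le0.\qquad□$$

**Lemma 2.6.** *Let $J$ be a $k\times k$ matrix polynomial whose $p$-th singular value is at most $Me^{\tau/p}$ for all $p$ and all $|z|\le2$. There is a subspace of $\mathbb C^k$ of codimension at most $C\tau\log^2(2+\tau)$ on which*

$$\|J(z)v\|\le CM\log(2+\tau)\|v\|\qquad(|z|\le1).$$

*Proof.* If $\tau\le1$, take the whole space. Otherwise put

$$s=\lceil\log_2\tau\rceil,\qquad\theta=2^{-1/(2s)},\qquad M_j=8sMe^{\tau/2^j}.$$

Then $1-\theta\ge1/(4s)$. For $j=0,\dots,s$ we construct decreasing subspaces on which $\|J(z)v\|\le M_j\|v\|$ for $|z|\le2\theta^{2j}$. For $j=0$ take the whole space.

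Given the $j$-th subspace, choose

$$n_j=\lceil3s(\tau/2^{j+1}+\log(16s))\rceil$$

equally spaced points on the circle $|z|=2\theta^{2j+1}$. At each point, at most $2^{j+1}$ linear conditions ensure $\|J(z)v\|\le Me^{\tau/2^{j+1}}\|v\|$. Impose all these conditions, and let $v$ be a unit vector satisfying them.

The $l$-th Taylor coefficient of $\zeta\mapsto J(2\theta^{2j+1}\zeta)v$ has norm at most $M_j\theta^l$. Its interpolating polynomial at the chosen points has coefficients of norm at most $Me^{\tau/2^{j+1}}$. On the unit disc the two functions differ by at most $2M_j\theta^{n_j}/(1-\theta)$. For $|\zeta|\le\theta$ we obtain the bound

$$\frac{Me^{\tau/2^{j+1}}+2M_j\theta^{n_j}}{1-\theta}\le M_{j+1}.$$

Finally, $2\theta^{2s}=1$, $M_s\le8esM$, and $\sum_{j<s}2^{j+1}n_j\le C\tau s^2$. □

## 3. Algorithm and complexity theorems

Fix an orthonormal basis of $E$. We use the Freudenthal–Kuhn triangulation [15] of the grid of mesh $h=\mu\delta/(2\sqrt k)$. The vertices $b^0,\dots,b^k$ of each simplex can be ordered so that the differences $(b^i-b^{i-1})/h$ are the basis vectors in some order.

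**Algorithm 3.1.** *Interpolated inertial forward-backward algorithm*

**Initialization:** Set $\beta=1/(2L)$ and $K=\lceil8\sqrt\kappa\rceil$.

**Step 1.** Write $b=\sum_{i=0}^kw_ib^i$ in barycentric coordinates of a simplex containing $b$.

**Step 2.** For each $i$, apply to (1.1) with data $b^i$ the iteration

$$z_n=u_n+\frac{n-2}{n+1}(u_n-u_{n-1}),\qquad u_{n+1}=T_\beta z_n\qquad(n=1,\dots,K),$$

with $u_0=u_1$. Perform $\lceil\log_8(32/\delta^2)\rceil$ such rounds. Start the first at $0$ and each later one at the previous output. Call the result $Y(b^i)$.

**Step 3.** Return $A(f,b)=\sum_iw_iY(b^i)$.

**Theorem 3.2.** *Let $0\le\varepsilon\le\mu\delta/10$. For every proper convex lower semicontinuous $g$, Algorithm 3.1 is $\delta$-accurate and $3k$-stable on $\mathcal F_\varepsilon$. It uses at most $18(k+1)\sqrt\kappa\log(1/\delta)$ FB steps. For $g=0$ it is coordinate-free.*

*Proof.* The count and the last assertion follow from the definition. We estimate one round as in [5, 9]. Let $F$ be the objective at a vertex and $v^*$ its minimizer. By (1.3),

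$$f(y)\le f(z)+\langle\nabla f(z),y-z\rangle+L\|y-z\|^2+\frac{\varepsilon^2}{2L}.$$

Convexity and the optimality condition of the proximal step give, for all $z,v$,

$$F(T_\beta z)-F(v)\le L\big(\|z-v\|^2-\|T_\beta z-v\|^2\big)+\frac{\varepsilon^2}{2L}.$$

Put $s_n=(n+1)/2$, $F_n=F(u_n)-F(v^*)$ and $p_n=s_nz_n-(s_n-1)u_n-v^*$. Taking $v=(1-1/s_n)u_n+v^*/s_n$ yields

$$s_n^2F_{n+1}+L\|p_{n+1}\|^2\le(s_n^2-s_n)F_n+L\|p_n\|^2+\frac{s_n^2\varepsilon^2}{2L},$$

where the term in $F_1$ is absent. Since $s_n^2-s_n\le s_{n-1}^2$, summation and strong convexity give

$$\|u_{K+1}-v^*\|^2\le\frac{8\kappa\|u_1-v^*\|^2}{(K+1)^2}+\frac{K\varepsilon^2}{\mu L}\le\frac18\|u_1-v^*\|^2+0.09\,\delta^2.$$

Hence $\|Y(b^i)-x^*(f,b^i)\|\le\delta/2$ whenever $\|x^*(f,b^i)\|\le2$. Each simplex has diameter $\mu\delta/2$, so the algorithm is $\delta$-accurate.

Let $b,b'$ be admissible. If $\|b-b'\|\ge\mu\delta$, accuracy bounds the distance between the outputs by $3\|b-b'\|/\mu$. Otherwise the vertex estimate applies to every simplex meeting $[b,b']$. On such a simplex each partial derivative of $A(f,\cdot)$ has norm at most $1/\mu+\delta/h\le3\sqrt k/\mu$. The operator norm of the derivative is therefore at most $3k/\mu$. □

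For the lower bounds we rescale to $L=1$ and $\mu=1/\kappa$. Both proofs perturb a quadratic of the kind used in [17].

Given a probability measure $\varpi$ on $I$ with infinite support, let $\nu$ be the probability measure proportional to $\lambda^2\varpi$. Put $\mathcal K=L^2(\nu;E)$ and identify $E$ with the constant functions. Let $H$ be multiplication by $\lambda$ on $\mathcal K$, and multiplication by $1/4$ on any orthogonal summand that we add. Write $\hat x$ for the component of $x$ in $\mathcal K$.

Define $R$ by $\|H^{-1}b\|=\|b\|/(2R)$ for $b\in E$. The *residual* of an output $y$ is $r_b=b-\lambda\hat y$. By the choice of $\nu$,

$$\|y-H^{-1}b\|\le2\delta\quad\Longrightarrow\quad\|r_b\|_{L^2(\varpi)}\le4\delta R.\tag{3.1}$$

Run a $\delta$-accurate method on $\frac12\langle x,Hx\rangle$, with $\varpi=\varpi_0$ and $\|b\|=R$. Its residual lies in a Krylov space of order at most $N+1$, and $r_b(0)=b$. Lemma 2.5(ii) gives $(N+1)\gamma(0)\ge\log(1/(4\delta))$. We thus have the classical bound

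$$N\ge D/3.\tag{3.2}$$

**Theorem 3.3.** *Let $\varepsilon>0$. If a coordinate-free method with budget $N$ is $\delta$-accurate and equicontinuous on $\mathcal F_\varepsilon$, then*

$$N\ge\frac1{3000}\,k\sqrt\kappa\,\log\frac1\delta.$$

*Proof.* Take $\varpi=\varpi_0$, $\eta=\min\{\varepsilon/4,\mu\delta\}$ and $\Sigma=\{b\in E:\|b\|=R\}$.

**Step 1. An oracle that marks every query.** Define auxiliary Hilbert spaces by

$$X_0=\mathcal K,\qquad W_i=\ell^2(X_{i-1}),\qquad X_i=X_{i-1}\oplus W_i\qquad(1\le i\le N).$$

Thus $W_i$ has one orthonormal basis vector for each point of $X_{i-1}$. Let $P_i$ be the projection onto $W_i$. For $x\in X_{N-1}$, take the least $i$ with $x\in X_{i-1}$, and let $w_x\in W_i$ be the basis vector indexed by $x$. Set

$$\varphi(x)=\frac\eta{\sqrt N}\sum_i\|P_ix\|,\qquad\varphi'(x)=\frac\eta{\sqrt N}\Big(w_x+\sum_{i:\,P_ix\ne0}\frac{P_ix}{\|P_ix\|}\Big).$$

The component of $x$ in the summand containing $w_x$ is zero. Hence $\varphi'(x)\in\partial\varphi(x)$ and $\|\varphi'(x)\|\le\eta$.

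Run the method in $X_N$, answering a query $x$ with the value $\frac12\langle x,Hx\rangle+\varphi(x)$ and the vector $v(x)=Hx+\varphi'(x)$. The $i$-th query lies in $X_{i-1}$, so the run is well defined. Let $y(b)$ be its output.

We claim that any two of these runs are runs on one member of $\mathcal F_\varepsilon$. Let $x_1,\dots,x_q\in X_{N-1}$ be distinct points that include all their queries. Restrict to the sum of $\mathcal K$ and a finite-dimensional orthogonal space, chosen so that the sum contains all $x_j$ and $v(x_j)$. This space is isometric to $\mathcal H$ by a map fixing $E$. Put

$$\zeta(u)=\frac\eta\mu\Big(\sqrt{\eta^2+\mu^2\|u\|^2}-\eta\Big),\qquad\varphi_j(x)=\varphi(x_j)+\langle\varphi'(x_j),x-x_j\rangle-\zeta(x-x_j).$$

Each $\varphi_j$ has gradient of norm at most $2\eta$ and Hessian between $-\mu$ and $0$. By convexity of $\varphi$, we have $\varphi_j(x_j)>\varphi_l(x_j)$ for $l\ne j$.

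Convolve the maximum function on $\mathbb R^q$ with an even mollifier of sufficiently small support, and compose the result with $(\varphi_1,\dots,\varphi_q)$. This gives a function $\tilde\varphi$ that equals $\varphi_j$ near $x_j$. The mollified maximum is convex and its gradient lies in the unit simplex. Hence $\|\nabla\tilde\varphi\|\le2\eta$, and $\nabla^2\tilde\varphi$ is bounded and at least $-\mu$.

Therefore $f=\frac12\langle x,Hx\rangle+\tilde\varphi$ belongs to $\mathcal F_\varepsilon$ and produces both runs. Moreover $\|x^*(f,b)-H^{-1}b\|\le\delta$, so all $b\in\Sigma$ are admissible. It follows that $y$ is continuous on $\Sigma$ and that the residual bound in (3.1) holds.

**Step 2. Ancestors persist.** The vectors $v(x)$ are linearly independent modulo $E$. Indeed, in the highest summand $W_i$ that occurs in a linear relation, only distinct vectors $w_x$ appear.

Each query or output $u$ thus has a unique expansion in $E$ and the vectors $v(x)$. Call $x$ a *parent* of $u$ if $v(x)$ has a nonzero coefficient. This relation does not depend on the run, and the parents of $u$ are earlier queries in every run that produces $u$. Let $S(b)$ be the set of all ancestors of $y(b)$. Then $|S(b)|\le N$.

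For $z\ne x$, the number $\langle v(z),w_x\rangle$ is a multiple of $\langle z,w_x\rangle$. By induction along a run, $\langle u,w_x\rangle\ne0$ implies that $x$ is an ancestor of $u$.

Suppose that $x\in S(b)$ has no descendant in $S(b)$. Then $x$ is a parent of $y(b)$, and no other parent contributes in the direction $w_x$. Hence $\langle y(b),w_x\rangle\ne0$. By continuity, $x\in S(b')$ for all $b'$ near $b$. Passing to ancestors gives

$$S(b)\subset S(b')\quad\text{for all }b'\text{ near }b.\tag{3.3}$$

**Step 3. A map to a low-dimensional space.** Choose finitely many points $b_j\in\Sigma$ and continuous functions $\chi_j:\Sigma\to[0,1]$ with $\max_j\chi_j=1$, such that

$$\chi_j(b)>0\quad\Longrightarrow\quad S(b_j)\subset S(b)\ \text{ and }\ \|b-b_j\|\le R/10.$$

This is possible by (3.3) and compactness. Let $\mathcal N=\bigcup_jS(b_j)$, and for $z\in\mathcal N$ put

$$t_z(b)=N\Big(\max_{j:\,z\in S(b_j)}\chi_j(b)-1\Big)\in[-N,0].$$

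A *path* is a sequence of queries, each a parent of the next. Let $\ell(x,z)$ be the largest number of vertices on a path from $x$ to $z$, with $\ell(x,z)=-\infty$ if there is none. Put $d=\lfloor D/16\rfloor-1\ge D/32$. Define $\Phi:[-N,0]^{\mathcal N}\to\mathbb R^{\mathcal N}$ by

$$\Phi_x(t)=\max\Big\{0,\ \max_{z\in\mathcal N}\big(\ell(x,z)+t_z-d\big)\Big\}.$$

The point $t(b)$ lies in the face on which $t_z=-N$ outside $S=S(b)\cap\mathcal N$. On this face, only vertices $z\in S$ can give a positive maximum. Delete the hyperplanes $t_z\in\mathbb Z$ and $t_z-t_{z'}\in\mathbb Z$, for distinct $z,z'\in S$. On each remaining cell, every $\Phi_x$ is either zero or equal to $\ell(x,z(x))+t_{z(x)}-d$ for a unique $z(x)$. In the second case, a longest path from $x$ to $z(x)$ has more than $d$ vertices, all in $S$.

Two such paths with different endpoints $z,z'$ are disjoint. To see this, suppose they meet at $u$. Exchanging their tails cannot improve either maximum, so

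$$\ell(u,z)+t_z=\ell(u,z')+t_{z'}.$$

This equality has been excluded. Hence at most $N/d$ endpoints occur, and the affine map $\Phi$ on the cell has rank at most $N/d$.

By continuity, the image of $b\mapsto\Phi(t(b))$ lies in finitely many affine subspaces of dimension at most $\lfloor N/d\rfloor$. A generic linear map to $\mathbb R^{2\lfloor N/d\rfloor+1}$ is injective on their union. We obtain a continuous map

$$F:\Sigma\to\mathbb R^{2\lfloor N/d\rfloor+1}$$

such that the set $Z(b)=\{x:\Phi_x(t(b))>0\}$ is constant on each fiber of $F$.

**Step 4. Each fiber is close to a subspace.** Fix a fiber and its set $Z$. This set has at most $N$ elements and contains the parents of its members. Hence

$$V_0=E+\lambda\operatorname{span}\{\hat x:x\in Z\}$$

is a Krylov space of order at most $N$. The spaces $V_{i+1}=E+\lambda V_i$ depend only on $Z$, and $V_i$ has order at most $N+ik$.

Let $b$ lie in the fiber, and choose $j$ with $\chi_j(b)=1$. Then $t_z(b)=0$ on $S(b_j)$, so every path in $S(b_j)\setminus Z$ has at most $d$ vertices. The $\mathcal K$-component of $v(x)$ is $\lambda\hat x$. Induction on the length of these paths gives

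$$\hat y(b_j)\in V_d,\qquad r_{b_j}\in V_{d+1}.$$

Consider evaluation at $0$ on $V_{d+1}\subset L^2(\varpi_0;E)$. Let $W\subset E$ be spanned by the left singular vectors with singular value greater than $\delta^{-1/2}$. By Lemma 2.5(ii),

$$\dim W\le\frac{2(N+k(d+1))}D\le\frac{2N}D+\frac k8.$$

Since $b_j=r_{b_j}(0)$, estimate (3.1) gives $\operatorname{dist}(b_j,W)\le4\sqrt\delta R$. Thus $\operatorname{dist}(b,W)\le R/2$ throughout the fiber. Lemma 2.4 now yields

$$\frac k4\le\frac{2N}D+\frac k8+\frac{64N}D+1.$$

By (3.2), $1\le3N/D$. Therefore $N\ge kD/552$, which proves the theorem. □

When $\varepsilon=0$, the plain FB iteration is stable although all its queries move with $b$. Property (3.3) is then unavailable. We replace it with an estimate showing that influential queries must move slowly.

**Theorem 3.4.** *Let $\rho\ge1$. If a coordinate-free method with budget $N$ is $\delta$-accurate and $\rho$-stable on $\mathcal F_0$, then*

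$$N\ge\frac c{\log(\rho\kappa)}\min\Big\{\frac{k\sqrt\kappa}{\log^2\kappa},\ \kappa\Big\}.$$

*Proof.* Put $m=\lceil C_1\log(\rho\kappa)\rceil$, where $C_1$ is a large absolute constant, and put $r_0=16\mu(1+m^2)$. If $r_0>1$, the conclusion follows from (3.2). So let $r_0\le1$, and suppose for a small absolute constant $c_1$ that

$$N\le\frac{c_1}m\min\Big\{\frac{k\sqrt\kappa}{\log^2\kappa},\ \kappa\Big\}.\tag{3.4}$$

Let $\lambda_0,\dots,\lambda_m$ be the Chebyshev extreme points of $[2\mu,r_0/8]\subset I$. Let $\ell_i$ be the Lagrange weights for evaluation at $0$. Then

$$\sum_i\ell_i=1,\qquad\sum_i\ell_i\lambda_i^j=0\quad(1\le j\le m),\qquad\sum_i|\ell_i|<4.\tag{3.5}$$

The last sum equals $\cosh(m\operatorname{arccosh}(1+2/m^2))\le\cosh2$. Take $\varpi$ to be the average of the arcsine law on $I$ and the probability measure proportional to $\sum_i|\ell_i|\delta_{\lambda_i}$.

Then $\nu$ dominates $8\mu^2$ times the arcsine law. Expansion in Chebyshev polynomials gives

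$$\max_I\|u(\lambda)\|\le\kappa^2\|u\|_{\mathcal K}\qquad(\deg u\le N\le\kappa).\tag{3.6}$$

**Step 1. A function with independent gradients.** Identify $\mathcal H$ with $\mathcal K\oplus\ell^2$. Let $(w_j)$ be the standard basis of $\ell^2$ and $P$ the projection onto $\ell^2$. Define

$$f_0(x)=\tfrac12\langle x,Hx\rangle+\psi(x),\qquad\psi(x)=\sum_j\eta_j\cos(\langle a_j,x\rangle-\phi_j)\sin\langle w_j,x\rangle.$$

The pairs $(a_j,\phi_j)$ list, each infinitely often, all pairs consisting of a finitely supported rational vector in $E\oplus\ell^2$ and a phase in $\{0,\pi/2\}$. We arrange that $a_j\in E\oplus\operatorname{span}\{w_l:l<j\}$. Choose $\eta_j>0$ so small that $\|\nabla\psi\|\le\mu\delta$, $\|\nabla^2\psi\|\le\mu/2$, and

$$\sum_{l>j}\eta_l(1+\|a_l\|)^2=o(\eta_j).$$

For fixed $x$,

$$\eta_j^{-1}\langle\nabla\psi(x),w_j\rangle=\cos(\langle a_j,x\rangle-\phi_j)+o(1).$$

Distinct characters are linearly independent. Hence the vectors $P\nabla\psi(x_i)$ are independent whenever the $x_i$ have distinct projections onto $E\oplus\ell^2$.

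It follows that $Pv_1,\dots,Pv_n$ are independent in every run on $f_0$. Indeed, suppose $Pv_1,\dots,Pv_{i-1}$ are independent. Then the distinct queries $x_1,\dots,x_i$ have distinct projections onto $E\oplus\ell^2$. The triangular relations $Pv_l=Px_l/4+P\nabla\psi(x_l)$ complete the induction.

We have $f_0\in\mathcal F_0$ and $\|x^*(f_0,b)-H^{-1}b\|\le\delta$. Thus every $b$ with $\|b\|\le R$ is admissible, and (3.1) applies to $y(b)=A(f_0,b)$.

The Hessian of $f_0-\frac\mu2\|\cdot\|^2$ lies between $\mu/2$ and $1/2$. Its Bregman distance between $x$ and $x'$ is therefore at least $\frac\mu4\|x-x'\|^2$, and at least the squared difference of its gradients. Consequently, for $f_0$,

$$\text{both slacks between }x\text{ and }x'\text{ are at least }\frac\mu{12}\|x-x'\|^2.\tag{3.7}$$

**Step 2. Influential queries move slowly.** Fix $\|b\|<R$. Consider a nearby $b'$ whose run has the same number $n$ of queries and has coefficients sufficiently close to those of the run at $b$. Mark the second run by primes, and denote differences by $\Delta$.

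For $h\in\{2\mu,1/2\}^n$, define by backward induction

$$\Pi_j(h)=c'_{n+1,j}+\sum_{j<i\le n}\Pi_i(h)\,h_i\,c'_{ij},\qquad M_j=\max_h|\Pi_j(h)|.$$

The polynomial $\Pi_j$ is affine in each of $h_{j+1},\dots,h_n$ and does not involve the other variables. We claim that

$$M_j\|\Delta x_j\|\le2\rho\kappa^2\|\Delta b\|.\tag{3.8}$$

Fix $j$ and $h$. Define scalars by

$$s_i=\sum_{l<i}c'_{il}q_l,\qquad q_i=\begin{cases}0,&i<j,\\ \mu\|\Delta x_j\|,&i=j,\\ h_is_i,&i>j.\end{cases}$$

Then $s_{n+1}=\mu\Pi_j(h)\|\Delta x_j\|$. By Step 1 there is a unique $a\in E+\operatorname{span}\{v_i'\}$ with $a\perp E$ and $\langle a,v_i'\rangle=q_i$ for all $i$. It tends to zero as the primed coefficients approach the unprimed ones.

Take a unit vector $w$ orthogonal to $E$ and to the gradients of both runs, and put

$$\xi=a/2+\sqrt{1-\|a\|^2/4}\;w.$$

Reflection in $\xi^\perp$ fixes $E$ and sends $(x_i',v_i')$ to $(x_i'-s_i\xi,\ v_i'-q_i\xi)$. We apply Fact 2.2 to the first run, the reflected second run with its original function values, and the triple of $f_0$ at $x^*(f_0,b)$.

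The slacks within each run are nonnegative. By (3.7) and continuity, so are those between points that stay apart as the runs approach each other. It remains to compare the $i$-th queries of the two runs. Expanding both slacks and using (3.7) gives the lower bound

$$\frac\mu{12}\|\Delta x_i\|^2+\frac{s_iq_i}2-Q(s_i,q_i)-C\|a\|(|s_i|+|q_i|)\|\Delta x_i\|.$$

For $i<j$, only the first term is present. For $i=j$, we have $s_i=0$ and $Q(0,q_i)\le\mu\|\Delta x_i\|^2/24$. For $i>j$,

$$\frac{s_iq_i}2-Q(s_i,q_i)=\frac{(h_i-\mu)(1-h_i)}{2(1-\mu)}s_i^2\ge\frac\mu4s_i^2.$$

All slacks are therefore nonnegative when $a$ is small, and some $f\in\mathcal F_0$ interpolates these triples.

We have $x^*(f,b)=x^*(f_0,b)$, so $b$ and $b'$ are admissible for $f$. On $f$, the method produces the first run at $b$ and the reflected run at $b'$. Stability on $f$ and on $f_0$ gives $|s_{n+1}|\le2\rho\kappa\|\Delta b\|$. This proves (3.8).

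**Step 3. Singular values of the derivative.** By multilinear interpolation and (2.1),

$$|\Pi_j(z,\dots,z)|\le M_j\cosh^N\gamma(z)\le CM_je^{5Nr_0}\qquad(|z|\le r_0).\tag{3.9}$$

At $z=0$, the same interpolation bound gives $|c'_{n+1,j}|\le CM_j$.

For $l<j$, the coefficient of $h_j$ in $\Pi_l$ is the product of $\Pi_j$ and a multi-affine polynomial in $h_{l+1},\dots,h_{j-1}$ with constant term $c'_{jl}$. The two factors have disjoint variables, so the interpolation bound also gives $M_j|c'_{jl}|\le CM_l$.

Write

$$\Delta x_i=u_i+\sum_{l<i}c'_{il}\Delta v_l,\qquad u_i\in E+\operatorname{span}\{v_1,\dots,v_n\}.$$

Since $\|\Delta v_l\|\le\|\Delta x_l\|$, these bounds and (3.8) imply

$$\|u_{n+1}\|\le CN\rho\kappa^2\|\Delta b\|,\qquad M_j\|u_j\|\le CN\rho\kappa^2\|\Delta b\|.$$

Each $\hat u_i$ lies in the Krylov space $V=E+\lambda\operatorname{span}\{\hat x_1,\dots,\hat x_n\}$, which depends only on the run at $b$. Also $\Delta\hat v_j=\lambda\Delta\hat x_j+d_j$, where $d_j\in E$ and $\|d_j\|\le\|\Delta x_j\|$. Solving the recursion gives

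$$\Delta\hat y(z)=\hat u_{n+1}(z)+\sum_j\Pi_j(z,\dots,z)\big(z\hat u_j(z)+d_j\big).$$

By (3.9), for each $|z|\le r_0$ this is the value at $z$ of an element of the complexification of $V$ with norm at most

$$C\rho\kappa^4e^{5Nr_0}\|\Delta b\|.\tag{3.10}$$

The map $b\mapsto\hat y(b)$ is Lipschitz into the polynomials of degree at most $N$. By Rademacher's theorem it has a derivative at almost every $b$. We regard this derivative as a $k\times k$ matrix polynomial $J(z)$.

Consider the countably many sets of data obtained by prescribing $n$ and an open rational box for the coefficients. Almost every $b$ is a point of outer density one of each such set that contains it. This follows from Lebesgue's theorem applied to measurable hulls, so the rules need not be measurable. At such a point, every direction is a limit of directions $\Delta b/\|\Delta b\|$ along which $b'\to b$ and the coefficients converge.

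Hence (3.10) passes to the derivative. By Lemma 2.5(i) and (3.6), for almost every $b$,

$$\sigma_p(J(z))\le C\rho\kappa^6e^{5Nr_0}e^{\tau/p}\qquad(|z|\le r_0),\qquad\tau=4N\sqrt{r_0}.\tag{3.11}$$

Here we used $\gamma(z)\le4\sqrt{r_0}$, which follows from (2.1).

**Step 4. A volume contradiction.** On the ball $\|b\|\le R$, define the Lipschitz map

$$G(b)=\sum_i\ell_i\lambda_i\,\hat y(b)(\lambda_i)=b-\sum_i\ell_ir_b(\lambda_i).$$

By (3.1), (3.5) and the choice of $\varpi$, we have $\|G(b)-b\|\le32\delta R<R/2$. Brouwer's theorem shows that the image of $G$ contains the ball of radius $R/2$. By the area formula,

$$|\det G'(b)|\ge2^{-k}\quad\text{on a set of positive measure}.\tag{3.12}$$

For small $c_1$, assumption (3.4) gives $e^{5Nr_0}\le2^m$ and makes the codimension in Lemma 2.6 at most $k/2$. Rescale the disc and apply that lemma to (3.11). For almost every $b$, there is a subspace of dimension at least $k/2$ on which

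$$\|J(z)v\|\le C\rho\kappa^72^m\|v\|\qquad(|z|\le r_0/2).$$

In $G'(b)v=\sum_i\ell_i\lambda_iJ(\lambda_i)v$, the first $m$ Taylor coefficients of $J$ cancel by (3.5). Since $\lambda_i\le r_0/8$, Cauchy's estimates give

$$\|G'(b)v\|\le C\rho\kappa^72^{-m}\|v\|$$

on this subspace. On the whole space, $\|G'(b)\|\le2\rho\kappa^3$ by (3.6). Thus

$$|\det G'(b)|\le\big(C\rho^2\kappa^{10}2^{-m}\big)^{k/2}<2^{-k}$$

almost everywhere, once $C_1$ is large. This contradicts (3.12). □

## 4. Applications

### 4.1. Complexity with and without a Lipschitz gradient

**Corollary 4.1.** *Let $\kappa\ge10^4$ and $\delta\le1/100$, and consider $\delta$-accurate coordinate-free methods.*

*(i) Let $0<\varepsilon\le\mu\delta/10$. The least budget on $\mathcal F_\varepsilon$ is $\Theta(\sqrt\kappa\log(1/\delta))$. If equicontinuity is also required, it becomes $\Theta(k\sqrt\kappa\log(1/\delta))$. The latter order also holds for $\rho$-stability with any $\rho\ge3k$.*

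*(ii) Fix $\delta$ and $a\ge1$, and let $3\sqrt\kappa\le\rho\le\kappa^a$. The least budget $N$ of a $\rho$-stable method on $\mathcal F_0$ satisfies*

$$\frac{c\min\{k\sqrt\kappa,\kappa\}}{a\log^3\kappa}\le N\le C\log(1/\delta)\min\{k\sqrt\kappa,\kappa\}.$$

*Proof.* Part (i) follows from (3.2), the vertex solver in Algorithm 3.1, and Theorems 3.2 and 3.3.

The lower bound in (ii) is Theorem 3.4. For the upper bound, use Algorithm 3.1 if $k\le\sqrt\kappa$. Otherwise iterate $T_{1/L}$ from $0$. This map is a contraction with factor $1-1/\kappa$, so $\lceil\kappa\log(1/\delta)\rceil$ steps suffice. The output has Lipschitz constant in $b$ at most $L^{-1}\sum_{j\ge0}(1-1/\kappa)^j=1/\mu$. □

### 4.2. Inertial algorithms with linesearch

Take $g=0$, start (1.2) at the origin, and stop it within $N$ oracle calls, counting linesearch trials. Its points lie in the span of $b$ and the observed gradients, and its tests use only inner products. It is therefore coordinate-free for every finite-dimensional $E$, with the same budget.

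Suppose that such a method is $\delta$-accurate on $\mathcal F_\varepsilon$, with $\varepsilon>0$, for all admissible $b\in\mathcal H$. Letting $k\to\infty$ in Theorem 3.3 shows that it cannot be equicontinuous. This holds for every choice of inertial parameters, including zero, and for every linesearch of this kind.

When the data have few degrees of freedom, Algorithm 3.1 applies. For example, the regularized logistic objective

$$\sum_i\Big(\log\big(1+e^{\langle a_i,u\rangle}\big)-y_i\langle a_i,u\rangle\Big)+\frac\mu2\|u\|^2+\|u\|_1$$

depends on its labels $y_i$ through a linear term. If $k$ labels may vary, then $E$ is the span of their feature vectors. The proof of Theorem 3.2 holds in any dimension, so it gives an output that is Lipschitz in these labels at the cost of at most $k+1$ accelerated solves.

## 5. Conclusions

For deterministic coordinate-free methods in infinite dimension, an arbitrarily small additive error in the Lipschitz condition makes equicontinuous dependence on $k$ data parameters cost the order of $k$ accelerated solves. With an exactly Lipschitz gradient, fixed accuracy and a polynomial stability bound as in Corollary 4.1(ii), the better of interpolation and the plain FB iteration is optimal up to logarithms.

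The lower bounds are worst-case statements in exact arithmetic, and they use arbitrarily small changes of the data. They do not cover randomized methods, methods that use coordinates outside $E$, or particular models such as the LASSO. We also leave open whether the logarithmic gap in Corollary 4.1(ii) can be closed.

## References

1. K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. I. Shamir, Reproducibility in optimization: theoretical framework and limits, *NeurIPS*, 2022.
2. A. Attia, T. Koren, Algorithmic instabilities of accelerated gradient descent, *NeurIPS*, 2021. arXiv:2102.02167.
3. A. Attia, T. Koren, Uniform stability for first-order empirical risk minimization, *COLT*, 2022. arXiv:2207.08257.
4. R. Bassily, V. Feldman, C. Guzmán, K. Talwar, Stability of stochastic gradient descent on nonsmooth convex losses, *NeurIPS*, 2020.
5. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2** (2009), 183–202.
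6. J. Y. Bello Cruz, T. T. A. Nghia, On the convergence of the forward–backward splitting method with linesearches, *Optim. Methods Softw.*, **31** (2016), 1209–1238.
7. A. Bemporad, C. Filippi, An algorithm for approximate multiparametric convex programming, *Comput. Optim. Appl.*, **35** (2006), 87–108.
8. Y. Chen, C. Jin, B. Yu, Stability and convergence trade-off of iterative optimization algorithms, 2018. arXiv:1804.01619.
9. O. Devolder, F. Glineur, Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, *Math. Program.*, **146** (2014), 37–75.
10. P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran, List and certificate complexities in replicable learning, *NeurIPS*, 2023.
11. M. Gromov, Isoperimetry of waists and concentration of maps, *Geom. Funct. Anal.*, **13** (2003), 178–215.
12. M. Hardt, B. Recht, Y. Singer, Train faster, generalize better: stability of stochastic gradient descent, *ICML*, 2016.
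13. T. Kailath, *Linear systems*, Prentice-Hall, 1980.
14. S. Kesornprom, P. Inkrong, U. Witthayarat, P. Cholamjiak, A recent proximal gradient algorithm for convex minimization problem using double inertial extrapolations, *AIMS Math.*, **9** (2024), 18841–18859.
15. H. W. Kuhn, Some combinatorial lemmas in topology, *IBM J. Res. Dev.*, **4** (1960), 518–524.
16. Y. Memarian, On Gromov's waist of the sphere theorem, *J. Topol. Anal.*, **3** (2011), 7–36.
17. A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.
18. A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.*, **161** (2017), 307–345.
19. H. Yuan, T. Ma, Federated accelerated stochastic gradient descent, *NeurIPS*, 2020. arXiv:2006.08950.
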